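# Sharp Hilbert Space Bounds on the Index Gaps in an Inertial Halpern–Tseng Method for Split Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we ask how rarely each of $N$ pairs of monotone operators may be used in the inertial Tseng method of Jude, Ugwunnadi and Ali, under the hypotheses stated in Section 3. Let the anchoring weights be of order $n^{-a}$, $0<a\le1$. Suppose that, from step $n$ on, every pair is used within $g(n)$ steps, where $g$ is nondecreasing. In an infinite-dimensional Hilbert space with $N\ge3$, strong convergence is guaranteed if and only if $g(n)=O(n^{a/2})$. Whenever this bound fails, we construct three maximal monotone operators for which the iterates do not even converge weakly. For $N=2$ in a Hilbert space, and for every $N\ge 2$ in finite dimension, the exact condition is $g(n)=o(n^a)$. In uniformly smooth and 2-uniformly convex Banach spaces, $g(n)=o(n^{a/2})$ is sufficient.

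**Keywords** Split common null point problem, Halpern iteration, control sequence, maximal monotone operator, counterexample

**MSC(2010)** 47H05, 47H09, 47J25.

## 1. Introduction

Let $E_1,E_2$ be real Banach spaces, let $L:E_1\to E_2$ be bounded and linear, and let $A_i$, $B_i$ ($1\le i\le N$) be maximal monotone operators on $E_1$, $E_2$ respectively. The *split common null point problem* of Byrne et al. [5] asks for a point

$$x\in\bigcap_{i=1}^N\big(A_i^{-1}0\cap L^{-1}(B_i^{-1}0)\big).\tag{1.1}$$

Sequential methods treat one index at a time. For nonexpansive mappings $R_1,\dots,R_N$ of a Hilbert space, the sequential form of Halpern's iteration [8] is

$$x_{n+1}=\alpha_nu+(1-\alpha_n)R_{i_n}x_n.\tag{1.2}$$

Bauschke [4] proved a strong convergence theorem for the cyclic order; see Cegielski [6] for quasi-nonexpansive operators. Recent work gives rates under error bounds [3] and sharp conditions on resolvent parameters [16]. The results known to us for prescribed orders and general operators in infinite dimension require bounded gaps between successive uses of an index.

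More is known without the anchor $u$. Amemiya and Ando [2] proved weak convergence of products of orthogonal projections in any order, and Dye and Reich [7] studied the nonlinear analogue. Tseng [13] treated firmly nonexpansive mappings in quasi-cyclic orders, whose gaps grow slowly. Hundal [9] and Kopecká and Paszkiewicz [11] constructed products of projections that converge weakly but not in norm.

Jude, Ugwunnadi and Ali [10] recently combined anchoring with inertia and a Tseng step, in order to solve (1.1) together with a variational inequality and a fixed point problem. Step 3 of their algorithm uses a single pair $(A_i,B_i)$, and no rule for choosing $i$ is given. This leads to two questions.

1. Does the method converge strongly when the gaps between uses of an index are unbounded?
2. If so, how fast may the gaps grow?

Let $g:\mathbb N\to\mathbb N$ be nondecreasing. We call $\{i_n\}\subset\{1,\dots,N\}$ a *$g$-control* if, for all large $n$, every index occurs among $i_n,\dots,i_{n+g(n)-1}$. For $\alpha_n$ of order $n^{-a}$, $0<a\le1$, and under the hypotheses of Section 3, we obtain the following necessary and sufficient conditions for strong convergence for all data and all $g$-controls.

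| Space $E_1\ne\{0\}$ | Number of pairs | Exact condition |
|---|---|---|
| finite-dimensional | $N\ge2$ | $g(n)=o(n^a)$ |
| Hilbert | $N=2$ | $g(n)=o(n^a)$ |
| infinite-dimensional Hilbert | $N\ge3$ | $g(n)=O(n^{a/2})$ |

The Hilbert space statements apply in particular to (1.2) with resolvents. For the weights $\alpha_n=1/(5n+1)$ used in [10], the last row allows gaps of any constant times $\sqrt n$, and nothing larger.

In all the Banach spaces of [10] we prove convergence when $g(n)=o(n^{a/2})$. That case rests on the Cauchy–Schwarz estimate familiar from quasi-cyclic orders [13]. The endpoint $O(n^{a/2})$ needs a different argument, because that estimate no longer keeps the iterates close together between two uses of an index.

For the counterexample we borrow from [9, 11] the idea of turning a vector through ever new directions at a small cost. Weak convergence to a solution forces strong convergence in (1.2), so we must also bring the vector back, again and again, with the same three operators.

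## 2. Preliminaries

Let $E$ be uniformly smooth and 2-uniformly convex, with normalized duality mapping $J$, and put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. In a Hilbert space, $J=I$ and $\phi(x,y)=\|x-y\|^2$. Expanding the definition gives

$$\phi(q,y)+\phi(y,x)=\phi(q,x)+2\langle y-q,Jy-Jx\rangle.\tag{2.1}$$

Hence, if $Jw=\sum_j\beta_jJz_j$ is a convex combination, then

$$\phi(q,w)=\sum_j\beta_j\phi(q,z_j)-\sum_j\beta_j\phi(w,z_j).\tag{2.2}$$

**Lemma 2.1.** ([14]; see [10, Section 2]) *The mapping $J$ is bijective and uniformly continuous on bounded sets. There are $\tau,\kappa>0$ such that, for $q,x,y\in E$ and $\xi\in E^*$,*

$$\|x-y\|^2\le\tau\phi(x,y),\qquad \phi(q,J^{-1}(Jx+\xi))\le\phi(q,x)+2\langle x-q,\xi\rangle+2\kappa^2\|\xi\|^2 .$$

By (2.1) with $q=x$, it follows that $J^{-1}$ is Lipschitz. The generalized projection [1] onto a nonempty closed convex set $C$ satisfies $\langle z-\Pi_Cx,Jx-J\Pi_Cx\rangle\le0$ for $z\in C$.

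For a maximal monotone $A$ and $\nu>0$, the generalized and metric resolvents are $\Psi^A_\nu=(J+\nu A)^{-1}J$ and $Q^A_\nu=(I+\nu J^{-1}A)^{-1}$. For $q\in A^{-1}0$, monotonicity gives

$$\phi(q,\Psi^A_\nu x)+\phi(\Psi^A_\nu x,x)\le\phi(q,x),\qquad \langle x-q,J(x-Q^A_\nu x)\rangle\ge\|x-Q^A_\nu x\|^2.\tag{2.3}$$

The graph of $A$ is sequentially closed for the weak topology of $E$ and the norm topology of $E^*$.

A mapping $T$ is *quasi-$\phi$-nonexpansive* if its fixed point set $\operatorname{Fix}T$ is nonempty and $\phi(q,Tx)\le\phi(q,x)$ for all $x$ and all $q\in\operatorname{Fix}T$. An operator $F:E\to E^*$ is *pseudomonotone* if $\langle y-x,Fx\rangle\ge0$ implies $\langle y-x,Fy\rangle\ge0$. For continuous pseudomonotone $F$, Minty's lemma states that

$$VI(C,F):=\{x\in C:\langle z-x,Fx\rangle\ge0\ \ \forall z\in C\}=\{x\in C:\langle z-x,Fz\rangle\ge0\ \ \forall z\in C\}.$$

The sets $\operatorname{Fix}T$, $VI(C,F)$ and $A^{-1}0$ are closed and convex.

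**Lemma 2.2.** ([10, (3.17)]) *Let $F$ be pseudomonotone, $\lambda>0$, $y=\Pi_CJ^{-1}(Jt-\lambda Ft)$ and $z=J^{-1}(Jy-\lambda(Fy-Ft))$. Then, for $q\in VI(C,F)$,*
$$\phi(q,z)\le\phi(q,t)-\phi(y,t)+2\kappa^2\lambda^2\|Fy-Ft\|^2.$$

The next fact is also known (compare [10, Lemma 3.2]).

**Lemma 2.3.** *Let $F:E\to E^*$ be pseudomonotone, continuous and weakly sequentially continuous. If $C\ni y_k\rightharpoonup x$ and $\liminf_k\langle z-y_k,Fy_k\rangle\ge0$ for all $z\in C$, then $x\in VI(C,F)$.*

**Proof.** We may assume that $Fx\neq0$ and choose $e$ with $\langle e,Fx\rangle>0$. For $z\in C$ and $\delta>0$, eventually $\langle z+\delta e-y_k,Fy_k\rangle\ge0$. Hence $\langle z+\delta e-x,F(z+\delta e)\rangle\ge0$. Let $\delta\to0$ and apply Minty's lemma. □

**Lemma 2.4.** ([15]) *If $s_n\ge0$, $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$, $\limsup\delta_n\le0$ and $s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\delta_n$, then $s_n\to0$.*

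## 3. Main results

We write $J$ and $J_2$ for the duality mappings of $E_1$ and $E_2$. The constants $\tau,\kappa$ are those of $E_1$.

**Assumption A**

(A1) $E_1,E_2$ are uniformly smooth and 2-uniformly convex, $L\ne0$ is bounded and linear, and $A_i,B_i$ ($1\le i\le N$) are maximal monotone.

(A2) $C\subset E_1$ is closed and convex. The operator $F:E_1\to E_1^*$ is pseudomonotone, Lipschitz and weakly sequentially continuous.

(A3) $T_1,\dots,T_M:E_1\to E_1$ are quasi-$\phi$-nonexpansive, and each $I-T_j$ is demiclosed at zero. We put $T_0=I$.

(A4) $\Gamma=\bigcap_i\Omega_i\ne\emptyset$, where $\Omega_i=VI(C,F)\cap\bigcap_j\operatorname{Fix}T_j\cap A_i^{-1}0\cap L^{-1}(B_i^{-1}0)$.

**Algorithm 3.1.** Choose $x_0,x_1,u\in E_1$, $\lambda_1>0$ and $0<\mu<1/(\kappa\sqrt{2\tau})$. For $n\ge1$ compute

$$\begin{cases}
u_n=J^{-1}\big(Jx_n+\theta_n(Jx_{n-1}-Jx_n)\big),\qquad b_n=(I-Q^{B_{i_n}}_{\nu_n'})Lu_n,\\
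v_n=J^{-1}(Ju_n-\gamma_nL^*J_2b_n),\qquad t_n=\Psi^{A_{i_n}}_{\nu_n}v_n,\\
y_n=\Pi_CJ^{-1}(Jt_n-\lambda_nFt_n),\qquad z_n=J^{-1}\big(Jy_n-\lambda_n(Fy_n-Ft_n)\big),\\
w_n=J^{-1}\big(\sum_{j=0}^M\beta_{n,j}JT_jz_n\big),\\
x_{n+1}=J^{-1}\big(\alpha_nJu+(1-\alpha_n)Jw_n\big),
\end{cases}$$

where

$$\gamma_n=\frac{\rho_n\|b_n\|^2}{\kappa^2\|L^*J_2b_n\|^2},\qquad\lambda_{n+1}=\min\Big\{\lambda_n,\frac{\mu\|y_n-t_n\|}{\|Fy_n-Ft_n\|}\Big\}.$$

If $b_n=0$ we take $v_n=u_n$. Otherwise $L^*J_2b_n\ne0$ by (2.3) and (A4). If $Fy_n=Ft_n$ we take $\lambda_{n+1}=\lambda_n$.

**Condition B**

(B1) $\alpha_n\in(0,1)$ and $c_1n^{-a}\le\alpha_n\le c_2n^{-a}$, where $c_1,c_2>0$ and $0<a\le1$.

(B2) $\sum_j\beta_{n,j}=1$. The numbers $\beta_{n,j}$, $\nu_n$, $\nu_n'$, $\rho_n$, $1-\rho_n$ have a positive lower bound.

(B3) $|\theta_n|\,\|Jx_n-Jx_{n-1}\|=o(\alpha_n)$.

**Remark 3.1.** Assumption (A3) and the lower bounds on $\nu_n,\nu'_n$ make explicit what the argument of [10] needs. We have made two changes to that algorithm. The step $\gamma_n$ has a relative margin, as in [12], instead of an additive one. The inertial term in (B3) is measured in the dual norm, which changes nothing in a Hilbert space. Neither change affects the examples of Section 4.

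Throughout this section, Assumption A and Condition B hold. Put

$$\bar x=\Pi_\Gamma u,\qquad\phi_n=\phi(\bar x,x_n),\qquad h(x)=\langle x-\bar x,Ju-J\bar x\rangle,$$

so that $h\le0$ on $\Gamma$, and let

$$r_n=\|b_n\|+\|v_n-u_n\|+\|t_n-v_n\|+\|y_n-t_n\|+\sum_{j=0}^M\|w_n-T_jz_n\|.$$

The letter $D$ denotes positive constants which may change from line to line.

**Lemma 3.1.** *For any control, $\{x_n\}$ is bounded. There are constants $c>0$ and $D_q$ ($q\in E_1$) such that, for all large $n$,*

$$\phi(q,x_{n+1})\le\phi(q,x_n)-cr_n^2+D_q\alpha_n\qquad(q\in\Omega_{i_n}),\tag{3.1}$$
$$\phi_{n+1}\le(1-\alpha_n)\phi_n+\alpha_n\big(2h(x_{n+1})+o(1)\big),\tag{3.2}$$
$$\|x_{n+1}-x_n\|\le D(r_n+\alpha_n).\tag{3.3}$$

*Moreover,*

$$\text{if } i_n=i,\ r_n\to0\text{ and }x_n\rightharpoonup x\text{ along a subsequence, then }x\in\Omega_i.\tag{3.4}$$

**Proof.** Let $q\in\Omega_{i_n}$. If $b_n\ne0$, Lemma 2.1 and (2.3) give
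$$\phi(q,v_n)\le\phi(q,u_n)-2(1-\rho_n)\gamma_n\|b_n\|^2.$$
Here $\gamma_n\ge\rho_n/(\kappa\|L\|)^2$ and $\|Jv_n-Ju_n\|^2=\rho_n\gamma_n\|b_n\|^2/\kappa^2$. So the decrease dominates a fixed multiple of $\|b_n\|^2+\|v_n-u_n\|^2$.

Since $F$ is Lipschitz, $\lambda_n$ decreases to a positive limit. Lemma 2.2 gives
$$\phi(q,z_n)\le\phi(q,t_n)-\big(1-2\tau\kappa^2\mu^2\lambda_n^2/\lambda_{n+1}^2\big)\phi(y_n,t_n),$$
and the bracket has a positive limit. Using also (2.3) for $t_n$ and (2.2) for $w_n$, we obtain, for large $n$,

$$\phi(q,w_n)\le\phi(q,u_n)-cr_n^2.\tag{3.5}$$

By (2.1) and (B3), $\phi(q,u_n)\le\phi(q,x_n)+o(\alpha_n)\|u_n-q\|$. Hence $\phi(q,u_n)^{1/2}\le\phi(q,x_n)^{1/2}+o(\alpha_n)$. By (2.2),
$$\phi(q,x_{n+1})\le\alpha_n\phi(q,u)+(1-\alpha_n)\phi(q,w_n).$$
With $q=\bar x$ these estimates give $\phi_{n+1}\le(1-\alpha_n/2)\phi_n+D\alpha_n$. Boundedness follows, and then so does (3.1).

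For (3.2), apply (2.1) with $q=\bar x$, $y=x_{n+1}$ and $Jx=\alpha_nJ\bar x+(1-\alpha_n)Jw_n$, and use (2.2) and (3.5). Inequality (3.3) holds because $J^{-1}$ and $F$ are Lipschitz.

In the situation of (3.4), the points $u_n,v_n,t_n,y_n,z_n$ all tend weakly to $x$. The elements $(Jv_n-Jt_n)/\nu_n\in A_it_n$ and $J_2b_n/\nu'_n\in B_i(Lu_n-b_n)$ tend to zero, so $0\in A_ix$ and $0\in B_iLx$. By (A3), $T_jx=x$ for all $j$. Finally, for $z\in C$,
$$\langle z-y_n,Fy_n\rangle\ge\langle z-y_n,(Jt_n-Jy_n)/\lambda_n+Fy_n-Ft_n\rangle\to0,$$
and Lemma 2.3 applies. □

Suppose now that $\{i_n\}$ is a $g$-control with $g(n)=o(n^a)$. Fix an integer $K\ge1$. Starting from a large $n_1$, put

$$G_k=g(2n_k),\qquad n_{k+1}=n_k+KG_k\le2n_k,\qquad I_k=[n_k,n_{k+1})\cap\mathbb N.$$

The *block* $I_k$ consists of $K$ *windows* of length $G_k$, and every index occurs in each window. Let

$$\sigma_k=\sum_{n\in I_k}\alpha_n,\qquad H_k=\frac1{KG_k}\sum_{n\in I_k}h(x_n)^+ .$$

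Then $\sigma_k\le c_2KG_kn_k^{-a}\to0$. Call the block *slow* if $\phi_{n_{k+1}}\ge\phi_{n_k}-\sigma_k\sup_n\phi_n$. By (3.1) with $q=\bar x$, slow blocks satisfy

$$\sum_{n\in I_k}\big(r_n^2+|\phi_{n+1}-\phi_n|\big)\le D\sigma_k,\tag{3.6}$$

with $D$ independent of $K$. In particular, $r_n$ and $\|x_{n+1}-x_n\|$ tend to zero uniformly on slow blocks.

**Lemma 3.2.** *Suppose that for every $\varepsilon>0$ there is $K$ such that $H_k\le\varepsilon$ for all but finitely many slow blocks. Then $x_n\to\bar x$.*

**Proof.** For $n\in I_k$ we have $\alpha_n\le(2c_2/c_1)\sigma_k/(KG_k)$ and, by (3.1),
$$\phi_{n_{k+1}}-D\sigma_k\le\phi_n\le\phi_{n_k}+D\sigma_k.$$
Put $\varepsilon'=5c_2\varepsilon/c_1$. Summing (3.2) over a late slow block gives
$$\phi_{n_{k+1}}-\phi_{n_k}\le\sigma_k(\varepsilon'-\phi_{n_{k+1}}).$$
For a block that is not slow, this holds by definition. Thus $(1+\sigma_k)(\phi_{n_{k+1}}-\varepsilon')\le\phi_{n_k}-\varepsilon'$ for all large $k$. Since $\sum\sigma_k=\infty$, we get $\limsup_n\phi_n\le\varepsilon'$. Now let $\varepsilon\to0$. □

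**Theorem 3.1.** *Let Assumption A and Condition B hold, and let $\{i_n\}$ be a $g$-control. Then Algorithm 3.1 converges strongly to $\Pi_\Gamma u$ in each of the following cases:*

I. *$g(n)=o(n^{a/2})$;*

II. *$\dim E_1<\infty$ and $g(n)=o(n^a)$;*

III. *$E_1$ is a Hilbert space, $N=2$ and $g(n)=o(n^a)$;*

IV. *$E_1$ is a Hilbert space and $g(n)=O(n^{a/2})$.*

**Proof.** We verify the hypothesis of Lemma 3.2. Below, $k$ runs through an arbitrary infinite sequence of slow blocks, and we pass to subsequences freely.

**Case I.** Take $K=1$. By (3.3), (3.6) and the Cauchy–Schwarz inequality, the diameter of $\{x_n:n\in I_k\}$ is at most $D(G_k\sigma_k)^{1/2}+D\sigma_k$, which tends to zero. By (3.4), all weak cluster points of $\{x_{n_k}\}$ lie in $\Gamma$. Hence $H_k\to0$.

**Case II.** Take $K=1$ and assume $x_{n_k}\to z$. Let $s_k$ be the first $n\in I_k$ with $z\notin\Omega_{i_n}$, or $n_{k+1}$ if there is none. By (3.1) with $q=z$, we have $x_n\to z$ uniformly for $n_k\le n\le s_k$. If $z\notin\Gamma$, then $s_k\in I_k$, and (3.4) at the times $s_k$ gives a contradiction. So $z\in\Gamma$, $s_k=n_{k+1}$ and $H_k\to0$.

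In the two remaining cases we place the origin at $\bar x$, so that $h(x)=\langle x,u\rangle$. Put $R=\sup\|x_n\|$. Inequality (3.1) gives

$$2\langle x_{n+1}-x_n,q\rangle\ge\phi_{n+1}-\phi_n-D_q\alpha_n\qquad(q\in\Omega_{i_n}).\tag{3.7}$$

Let $n_k\le s_k\le s'_k\le n_{k+1}$, $x_{s_k}\rightharpoonup y$ and $x_{s_k'}\rightharpoonup y'$. Suppose that $\operatorname{dist}(y,\Omega_i)\le\delta$ for every index $i$ used in $[s_k,s'_k)$ for large $k$. Sum (3.7) over this interval, taking for $q$ the point of $\Omega_{i_n}$ nearest to $y$. In view of (3.6), we obtain

$$\|y'-y\|^2\le\|y'\|^2-\|y\|^2+2\delta\limsup_k\sum_{s_k\le n<s_k'}\|x_{n+1}-x_n\|,\tag{3.8}$$

where the last term is absent if $\delta=0$.

**Case III.** Call $n$ a *switch* if $i_{n-1}\ne i_n$. Every window contains a switch together with its predecessor. By (3.4), weak limits taken along such switches lie in $\Omega_1\cap\Omega_2=\Gamma$.

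For $2\le j\le K-1$, consider a time at which $h(x_n)$ is largest in the $j$-th window, the last switch not after that time, and the first switch after it. Let $z^j$, $q^j$ and $\tilde q^j$ be weak limits of the iterates at these three times. Then $q^j,\tilde q^j\in\Gamma$. Only one index is used between the two switches. We may assume that it does not depend on $k$, and then $z^j$ lies in the corresponding $\Omega_i$.

The next window contains a switch, so (3.8) with $\delta=0$ gives
$$\|z^j-q^j\|^2\le\|z^j\|^2-\|q^j\|^2,\qquad\|z^j\|\le\|\tilde q^j\|\le\|q^{j+2}\|,$$
the last inequality for $j\le K-3$. Summing separately over even and odd $j$ yields $\sum_j\|z^j-q^j\|^2\le2R^2$. Since $h(z^j)\le\|u\|\|z^j-q^j\|$,
$$\limsup_kH_k\le R\|u\|(2+\sqrt{2K})/K,$$
which is small for large $K$.

**Case IV.** Enlarging $g$, we may assume $g(n)=\lceil c_3n^{a/2}\rceil$. Then $G_k\to\infty$ and $G_k\sigma_k\le DK$. For $s\in[0,K]$ put
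$$X_k(s)=x_{n_k+\lfloor sG_k\rfloor},\qquad\Lambda_k(s)=s+\sum_{n_k\le n<n_k+\lfloor sG_k\rfloor}\|x_{n+1}-x_n\|.$$
By (3.3) and (3.6), uniformly for $s<s'$,
$$s'-s\le\Lambda_k(s')-\Lambda_k(s)\le s'-s+D\sqrt{K(s'-s)}+o(1).$$
A diagonal argument gives a subsequence with the following properties.

- $\Lambda_k$ converges uniformly to a continuous function $\Lambda$, and $\Lambda(K)\le DK$.
- There is a curve $X$ with $X_k(s_k)\rightharpoonup X(s)$ whenever $s_k\to s$, and $\|X(s')-X(s)\|\le|\Lambda(s')-\Lambda(s)|$.
- The sets $\{(n-n_k)/G_k:n\in I_k,\ i_n=i\}$ converge in the Hausdorff metric to closed sets $Z_i$.

The sets $Z_i$ cover $[0,K]$, and each of them meets every interval $[j-1,j]$, $1\le j\le K$. By (3.4), $X(Z_i)\subset\Omega_i$. If $s<s'$ and $\operatorname{dist}(X(s),\Omega_i)\le\delta$ whenever $Z_i$ meets $[s,s']$, then (3.8) gives

$$\|X(s')-X(s)\|^2\le\|X(s')\|^2-\|X(s)\|^2+2\delta\big(\Lambda(s')-\Lambda(s)\big).\tag{3.9}$$

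The $Z_i$ are closed, so $\delta=0$ is allowed for all $s'>s$ close enough to $s$. Therefore the continuous function $\|X\|$ is nondecreasing.

Fix $\eta\in(0,1)$. Given $s<K$, let $s^{(j)}$ be the largest $s'\le K$ with $\Lambda(s')\le\Lambda(s)+\eta^j$. The $N+1$ sets $\{i:Z_i\cap[s,s^{(j)}]\ne\emptyset\}$, $0\le j\le N$, are nonempty and decreasing. So two consecutive ones, say those for $j$ and $j+1$, coincide. Then (3.9) holds on $[s,s^{(j)}]$ with $\delta=\eta^{j+1}$, and

$$\operatorname{diam}X([s,s^{(j)}])\le2\big(\|X(s^{(j)})\|^2-\|X(s)\|^2\big)^{1/2}+2\sqrt{2\eta}\,\eta^j.$$

Starting at $0$, divide $[0,K]$ into consecutive intervals of this kind. There are at most $\Lambda(K)\eta^{-N}+1$ of them, and their numbers $\eta^j$ have sum at most $\Lambda(K)+1$. By the Cauchy–Schwarz inequality, the above diameters have sum at most $D(\sqrt{K\eta^{-N}}+K\sqrt\eta)$.

Each of these intervals has length at most $1$, so it meets at most three of the intervals $[j-1,j]$. For $s\in[j-1,j]$ we have $\operatorname{dist}(X(s),\Omega_i)\le\operatorname{diam}X([j-1,j])$ for every $i$. Consequently

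$$\frac1K\int_0^K\max_i\operatorname{dist}(X(s),\Omega_i)\,ds\le D\big(\sqrt\eta+(K\eta^N)^{-1/2}\big),\tag{3.10}$$

with $D$ independent of $K$ and $\eta$.

For every $\varepsilon>0$ there is $D_\varepsilon$ such that
$$h(z)\le\varepsilon/3+D_\varepsilon\max_i\operatorname{dist}(z,\Omega_i)\qquad(\|z\|\le R).$$
Otherwise a weak cluster point of a sequence of violating points would lie in $\Gamma$ and satisfy $h\ge\varepsilon/3$. By dominated convergence, $H_k\to K^{-1}\int_0^Kh(X(s))^+ds$. By (3.10), this limit is at most $2\varepsilon/3$ if we choose first $\eta$ small and then $K$ large. □

The following converse is proved in Section 4.

**Theorem 3.2.** *Let $N\ge3$, let $\{\alpha_n\}$ satisfy (B1), and let $g$ be nondecreasing with $\limsup_n g(n)/n^{a/2}=\infty$. In every infinite-dimensional Hilbert space there are maximal monotone operators $A_1,A_2,A_3=\dots=A_N$ with a common zero, an anchor $u$ and a $g$-control such that no sequence satisfying*

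$$x_{n+1}=\alpha_nu+(1-\alpha_n)(I+A_{i_n})^{-1}\big(x_n+\theta_n(x_{n-1}-x_n)\big)\tag{3.11}$$

*and (B3) converges weakly.*

Iteration (3.11) is Algorithm 3.1 with

$$E_2=C=E_1,\quad L=T_j=I,\quad F=0,\quad B_i=0,\quad\nu_n=1.\tag{3.12}$$

**Corollary 3.1.** *Fix $E_1\neq\{0\}$, $N\ge2$, weights satisfying (B1) and a nondecreasing $g$. In each row of the table in Section 1, the stated condition is necessary and sufficient for Algorithm 3.1 to converge strongly for all $g$-controls and all data satisfying Assumption A and Condition B.*

**Proof.** Combine Theorems 3.1 and 3.2 with Example 4.1 below. □

## 4. Examples of divergence

In this section the data are as in (3.12), and the auxiliary letters of Algorithm 3.1 are free for other uses.

**Example 4.1.** Let $N\ge2$ and suppose that $g(n)$ is not $o(n^a)$. Choose $\delta\in(0,1)$ and integers with $n_{k+1}\ge3n_k$ and $g(n_k)\ge3\delta n_k^a$. Let $A_1$ be the normal cone operator of $\{0\}$, let $A_i=0$ for $i>1$, and take $u\ne0$, $x_0=x_1=0$, $\theta_n=0$.

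Use the cyclic order, but omit the index $1$ during the $\lfloor\delta n_k^a\rfloor$ steps starting at $2n_k$. This is a $g$-control, and $x_n=s_nu$ with $s_n\in[0,1]$. After each use of the index $1$ we have $s_{n+1}=\alpha_n$. During an omission, $1-s_{n+1}=(1-\alpha_n)(1-s_n)$. Hence $\liminf s_n=0$, while $\limsup s_n\ge1-e^{-c_1\delta/3}>0$.

We turn to Theorem 3.2. We first build a polygonal path which tends weakly to zero. We then lift its initial parts to closed curves on the unit sphere, along which three monotone operators act without loss of norm.

A finite or infinite sequence $p_0,p_1,\dots$ in a Hilbert space, with steps $d_n=p_{n+1}-p_n$, is called a *chain* if

(C1) $0\le\langle p_n,p_0\rangle\le\langle p_n,p_1\rangle\le\dots\le\langle p_n,p_n\rangle$ for all $n$;

(C2) $\langle d_n,p_n\rangle>0$, and $\langle d_n,p_l\rangle\ge0$ for all $l<n$ with $l\not\equiv n-1$.

All congruences are modulo $3$. The norms $\|p_n\|$ increase along a chain, and

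$$\langle d_n,p_l\rangle\ge0\quad\text{whenever } l\equiv n\text{ or }l\equiv n+1.\tag{4.1}$$

We shall add to the $p_n$ small nonzero vectors which are orthogonal to each other and to everything constructed so far. This only increases diagonal entries of the Gram matrix. So it preserves (C1) and (C2) if the added vectors are small enough. We call it a *fresh perturbation*.

**Lemma 4.1.** *Let $p_0,\dots,p_m$ be a chain with $m\equiv0$. Let $b$ be a vector such that $p_0,\dots,p_m,b$ are linearly independent and $l\mapsto\langle b,p_l\rangle$ is nonnegative and nondecreasing. Let $W$ be a nonnegative combination of $p_m$ and $b$ such that $\Delta=W-p_m$ satisfies $\langle\Delta,p_m\rangle>0$ and $\langle\Delta,b\rangle>0$.*

*Then the chain extends to a chain $p_0,\dots,p_{m'}$, $m'\equiv0$, for which $b$ has the same properties, and $p_{m'}$ is an arbitrarily small fresh perturbation of $W$. If $p_l$, $l<m$, is orthogonal to $p_m$ and $b$, then it is orthogonal to all the new points.*

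**Proof.** Put $\ell=m+3$ and $\Delta_l=\langle\Delta,p_l\rangle$. Define $\zeta_0,\dots,\zeta_{\ell-1}$ in the span of $p_0,\dots,p_m,b$ by
$$\langle\zeta_j,p_m\rangle=\Delta_m/\ell,\qquad\langle\zeta_j,b\rangle=\langle\Delta,b\rangle/\ell,$$
and, for $l<m$,
$$\langle\zeta_j,p_l\rangle=\begin{cases}\min\{\Delta_l,0\},&j=l+1,\\ \max\{\Delta_l,0\},&j=\ell-1,\\0,&\text{otherwise.}\end{cases}$$
Then $\sum_j\zeta_j=\Delta$. For a large integer $R$, extend the chain by $R$ repetitions of the steps $\zeta_0/R,\dots,\zeta_{\ell-1}/R$. The last point is $W$.

Each $\langle\zeta_j,\cdot\rangle$ is positive on the segment $[p_m,W]$, and the new points lie within $O(1/R)$ of that segment. So for large $R$,

$$\langle d_n,p_l\rangle>0\qquad\text{for all }n,l\ge m\text{ in the extension}.\tag{4.2}$$

For $l<m\le n$, the product $\langle d_n,p_l\rangle$ can be negative only if $n\equiv l+1$. This proves (C2).

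For (C1), let $P_r(l)=\langle p_m+r\Delta/R,p_l\rangle$, where $0\le l\le m$ and $0\le r\le R$. Each $P_r$ is a nonnegative combination of $\langle p_m,p_l\rangle$ and $\langle b,p_l\rangle$, so it is nonnegative and nondecreasing in $l$.

Consider a new point of the chain between $p_m+r\Delta/R$ and $p_m+(r+1)\Delta/R$. Its inner product with $p_l$ equals $\min\{P_r(l),P_{r+1}(l)\}$ on an initial segment of the indices $l<m$. It equals $P_r(l)$ for the remaining $l<m$, and it is at least $P_r(m)$ for $l=m$. These values are nonnegative and nondecreasing. Together with (4.2), this proves (C1).

The products with $b$ increase along the extension. The last assertion of the lemma holds because $\Delta_l=0$ in that case. A fresh perturbation of the new points restores linear independence. □

**Lemma 4.2.** *In a separable Hilbert space $\mathcal H_0$ there are an infinite chain with $0<\|p_n\|\le1/4$, multiples of three $0=m_0<m_1<\cdots$, and mutually orthogonal vectors $p_l^*$, such that $\langle p_l^*,p_n\rangle=\delta_{ln}$ and*

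$$\langle p_l,p_n\rangle=0\qquad\text{if }l\le m_s\text{ and }n\ge m_{s+1}.\tag{4.3}$$

**Proof.** Start with a unit vector $p_0$. Given a linearly independent chain ending at index $m_s$, take a unit vector $b$ orthogonal to it, and a small $\delta>0$.

Let $p_m$ be the current last point, let $\psi\in(0,\pi/2]$ be its angle with $b$, and put $\delta'=\min\{\delta,\psi\}$. Obtain $W$ by rotating $p_m$ towards $b$ through the angle $\delta'$ and dividing by $\cos^2\delta'$. Lemma 4.1 applies. We make the perturbation so small that the norm grows by a factor at most $\cos^{-3}\delta$ and that, if $\psi>\delta$, the angle with $b$ falls by at least $\delta/2$.

After at most $\pi/\delta+1$ applications, $W$ is a multiple of $b$. The resulting last point $p_{m_{s+1}}$ is orthogonal to $p_0,\dots,p_{m_s}$. By the last assertion of Lemma 4.1, so are all later points. This proves (4.3).

Since $(\cos\delta)^{-3(\pi/\delta+1)}\to1$ as $\delta\to0$, we can ensure $\|p_{m_{s+1}}\|\le(1+2^{-s})\|p_{m_s}\|$. The infinite chain is then bounded, and we rescale it into the ball of radius $1/8$. Finally, we make one more fresh perturbation $p_l\mapsto p_l+o_l$ of all its points, with $\|o_l\|\le1/8$, and put $p_l^*=o_l/\|o_l\|^2$. □

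**Lemma 4.3.** *In a separable Hilbert space $\mathcal H\supset\mathcal H_0$ there are periodic curves $Y_1,Y_2,\dots$ on the unit sphere with the following properties. Each period consists of finitely many smooth arcs, coloured $0,1,2$, and all three colours occur.*

(a) *For any $\varepsilon_1\ge\varepsilon_2\ge\dots>0$ and each colour, the pairs $(Y_k(s),-\varepsilon_kY_k'(s))$ along all arcs of that colour, together with $(0,0)$, form a monotone set. One-sided derivatives are used at the endpoints of an arc.*

(b) *$\langle Y_k,p_0\rangle\ge0$, and $\langle Y_k,p_0\rangle=\|p_0\|^2$ on an arc occupying at least half of the period.*

(c) *$Y_k$ passes through $e^k$ and $p_0+(1-\|p_0\|^2)^{1/2}e^k$, where $\{e^k\}$ is an orthonormal sequence in $\mathcal H_0^\perp$.*

**Proof.** *Two kinds of motion.* Each curve has its own finite orthonormal set of *auxiliary vectors*, orthogonal to $\mathcal H_0$ and to those of the other curves. Its points have the form $y=z+te$. Here the *base* $z\in\mathcal H_0$ has norm at most $1/2$, the vector $e\perp\mathcal H_0$ has norm one, and $t=(1-\|z\|^2)^{1/2}\ge\sqrt3/2$. Each arc solves $y'=Sy$ for a skew-adjoint *generator* $S$ of one of two kinds.

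- A *slide* has a direction $0\ne d\in\mathcal H_0$ and uses one auxiliary vector $e$. Its generator is $Sy=\langle y,e\rangle d-\langle y,d\rangle e$. At $y=z+te$ we have $z'=td$, so the base traverses a segment of direction $d$ in finite time.
- A *turn* uses two or three auxiliary vectors. With two, it rotates their plane. With three, it rotates their span about their sum. It fixes the base, is periodic, and can carry any of its auxiliary vectors to any other.

*The curve $Y_k$.* Put $m=m_{2k-1}$, $v=p_m$, $U_k=\{l:m_{2k-2}<l<m_{2k}\}$ and
$$\xi_1=\sum_{l\in U_k,\ l\equiv1}p_l^*,\qquad\xi_2=\sum_{l\in U_k,\ l\equiv2}p_l^*.$$
The vectors $v,\xi_1,\xi_2$ are nonzero and mutually orthogonal. By (4.3), their span $V_k$ is orthogonal to $p_l$ for $l\notin U_k$. The spaces $V_k$ are mutually orthogonal.

The auxiliary vectors are $e_{-1},\dots,e_m$, $e'_{-1},\dots,e'_{m-1}$, $f$ and $f'$. Put $p_{-1}=0$ and $d_{-1}=p_0$. By (C1), (4.1) remains true. The curve starts at $e^k:=e_{-1}$.

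In the *outward part* it performs the following motions for $n=-1,0,\dots,m-1$.

| Colour | Motion | Base |
|---|---|---|
| $n$ | slide along $d_n$, using $e_n$ | from $p_n$ to $p_{n+1}$ |
| $n+1$ | turn from $e_n$ to $e'_n$ | $p_{n+1}$ |
| $n$ | turn from $e_n'$ to $e_{n+1}$ | $p_{n+1}$ |

Each turn uses only the two vectors named, except the very last one. That turn has colour $2$, and its generator $S_*$ uses $e'_{m-1},e_m,f$.

Choose $\eta>0$ with $1/\eta\in\mathbb N$ and $\eta(\|\xi_1\|+\|\xi_2\|)\le1/4$. In the *return part* the curve performs the following motions for $\omega=1,1-\eta,\dots,\eta$, with the same generators each time.

| Colour | Motion | Base at the end |
|---|---|---|
| 0 | slide along $-\xi_2$, using $e_m$ | $\omega v-\eta\xi_2$ |
| 2 | turn $S_*$ from $e_m$ to $f$ | unchanged |
| 0 | turn from $f$ to $f'$ | unchanged |
| 2 | slide along $-\xi_1$, using $f'$ | $\omega v-\eta\xi_1-\eta\xi_2$ |
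| 1 | slide along $\xi_1+\xi_2-v$, using $f'$ | $(\omega-\eta)v$ |
| 0 | the turn of the third row, continued from $f'$ to $f$ | unchanged |
| 2 | turn $S_*$ from $f$ to $e_m$ | unchanged |

The base is now $0$, and a turn of colour $1$ from $e_m$ to $e_{-1}$ closes the curve. We prolong the first turn at the base $p_0$ by complete revolutions until it occupies at least half of the period. Then (c) is clear, and (b) follows from (C1) and $p_0\perp V_k$.

*Monotonicity.* Skew-adjointness settles two pairs that belong to the same generator, and also every comparison with $(0,0)$.

The tables show that different generators of the same colour use disjoint sets of auxiliary vectors. Let $y$ on $Y_k$ and $\tilde y$ on $Y_{\tilde k}$ belong to two such generators $S,\tilde S$. Let their bases be $z,\tilde z$ and their directions $d,\tilde d$, where a turn is given the direction $0$. Then

$$\langle y-\tilde y,-\varepsilon_kSy+\varepsilon_{\tilde k}\tilde S\tilde y\rangle=\varepsilon_kt\langle d,\tilde z\rangle+\varepsilon_{\tilde k}\tilde t\langle\tilde d,z\rangle.\tag{4.4}$$

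Outward bases of colour $i$ are convex combinations of points $p_l$ with $l\equiv i$ or $l\equiv i+1$. By (4.1), they have nonnegative products with all outward directions of colour $i$. Return directions and return bases of different curves are orthogonal. The closing turn has zero base and zero direction. We check the remaining products colour by colour.

*Colour 0.* The return direction $-\xi_2$ is orthogonal to the outward bases. A return base has the form $z=\omega v-s_2\xi_2$ with $\omega,s_2\ge0$. Thus $\langle-\xi_2,z\rangle\ge0$, and $\langle d_n,z\rangle=\omega\langle d_n,v\rangle\ge0$ for $n\equiv0$.

*Colour 2.* The return direction $-\xi_1$ is orthogonal to the outward bases. A return base has the form $z=\omega v-s_1\xi_1-s_2\xi_2$ with $\omega,s_1,s_2\ge0$. Thus $\langle-\xi_1,z\rangle\ge0$, and $\langle d_n,z\rangle=\omega\langle d_n,v\rangle+s_2\langle p_n,\xi_2\rangle\ge0$ for $n\equiv2$.

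*Colour 1.* The return part of $Y_k$ has only one generator of this colour, with direction $d=\xi_1+\xi_2-v$. For $l\equiv1,2$ we have $\langle d,p_l\rangle\ge15/16$ if $l\in U_k$, and $\langle d,p_l\rangle=0$ otherwise. So a negative term can occur in (4.4) only when this generator is compared with an outward slide along $\tilde d=d_n$, $n\equiv1$, on some $Y_{\tilde k}$.

The indices $n$ and $n+1$ are both in $U_k$ or both outside it. If they are outside, then $d_n\perp V_k$ and both terms vanish. If they are inside, then $\tilde k\ge k$, since earlier curves do not reach $U_k$. In that case (4.4) is at least
$$\varepsilon_k\cdot\frac{\sqrt3}2\cdot\frac{15}{16}-\varepsilon_{\tilde k}\cdot\frac12\cdot\frac12>0.$$
This proves (a). □

**Proof of Theorem 3.2.** We regard $\mathcal H$ as a subspace of the given Hilbert space.

*The operators.* Let $P_k$ be the period of $Y_k$, and divide it into $q$ steps of length $\varepsilon=P_k/q$. The error
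$$\|Y_k(s-\varepsilon)-Y_k(s)+\varepsilon Y_k'(s-)\|$$
is $O(\varepsilon^2)$ for a step inside one arc. It is $O(\varepsilon)$ for each of the boundedly many steps that contain a junction of arcs. So the errors over one period have sum at most $D_k/q$, where $D_k$ depends only on $Y_k$.

By the hypothesis on $g$, we can choose successively integers $n_k,q_k$ with

$$n_{k+1}\ge3n_k,\qquad N\le q_k\le n_k,\qquad 3q_k\le g(n_k),\qquad q_k^2\ge kD_kn_k^a.\tag{4.5}$$

We also take $q_k$ so large that three further properties hold:

- the numbers $\varepsilon_k=P_k/q_k$ decrease;
- each arc of $Y_k$ contains at least $N$ multiples of $\varepsilon_k$ in its interior;
- the arc in Lemma 4.3(b) contains at least $q_k/3$ such multiples.

Extend the three monotone sets of Lemma 4.3(a) to maximal monotone operators $A_1,A_2,A_3$. Put $A_i=A_3$ for $i>3$, and $R_i=(I+A_i)^{-1}$. Take $u=\delta p_0$ with $\delta=c_1/(18c_2)$.

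We have $0\in\Gamma=\bigcap_iA_i^{-1}0$. If $z\in\Gamma$, monotonicity gives $\langle Y_k',z\rangle\ge0$, so the periodic function $\langle Y_k,z\rangle$ is constant. Lemma 4.3(c) and $e^k\rightharpoonup0$ now give $\langle p_0,z\rangle=0$. Hence $\Pi_\Gamma u=0$.

*The control.* Stage $k$ consists of the $q_k\lfloor n_k/q_k\rfloor$ steps starting at $2n_k$, so its length lies between $n_k/2$ and $n_k$. During this stage put $y_n=Y_k((n-2n_k)\varepsilon_k)$. Let $A_{i_n}$ be the operator belonging to the colour of the arc along which $Y_k$ arrives at $y_{n+1}$. Distribute the uses of $A_3$ among the indices $3,\dots,N$ in the same way in every period, so that all of them occur. Outside the stages use the cyclic order.

This is a $g$-control. Indeed, if $[n,n+N)$ meets no stage, it contains every index. If it meets stage $k$, then $g(n)\ge3q_k$. So $[n,n+g(n))$ contains either $q_k$ consecutive steps of the stage or the $N$ steps that follow it.

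If $y_{n+1}=Y_k(s)$, then $R_{i_n}$ maps $Y_k(s)-\varepsilon_kY_k'(s-)$ to $y_{n+1}$. As $R_{i_n}$ is nonexpansive, (4.5) gives

$$\sum_{n\in\text{stage }k}\|R_{i_n}y_n-y_{n+1}\|\le\frac{D_kn_k}{q_k^2}\le\frac{n_k^{1-a}}k.\tag{4.6}$$

*Divergence.* Suppose that $x_n\rightharpoonup x$. The order is cyclic on $[n_k,2n_k)$, and by (3.1) the sum of $r_n^2$ over this interval is $o(n_k)$. So each index is used along a subsequence on which $r_n\to0$, and (3.4) gives $x\in\Gamma$. By (3.2) and Lemma 2.4, $x_n\to\Pi_\Gamma u=0$ in norm.

Hence $\chi_n=\|x_n-y_n\|\to1$ along the stages. Since $\|u-y\|\le1-\langle u,y\rangle+\|u\|^2/2$ for unit vectors $y$, (3.11) and (B3) give

$$\chi_{n+1}-\chi_n\le\alpha_n\Big(\tfrac12\|u\|^2-\langle u,y_{n+1}\rangle+o(1)\Big)+\|R_{i_n}y_n-y_{n+1}\|.$$

On stage $k$ we have $c_1n_k^{-a}/3\le\alpha_n\le c_2n_k^{-a}$. The product $\langle u,y_{n+1}\rangle$ is always nonnegative, and it equals $\delta\|p_0\|^2$ for at least $n_k/6$ steps. Summing over the stage and using (4.6), we find

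$$o(1)\le n_k^{1-a}\Big[\Big(\frac{c_2\delta^2}2-\frac{c_1\delta}{18}\Big)\|p_0\|^2+o(1)\Big]=-n_k^{1-a}\Big[\frac{c_1\delta}{36}\|p_0\|^2+o(1)\Big].$$

This is impossible, because $n_k^{1-a}\ge1$. □

**Remark 4.1.** The construction also bears on the unanchored products studied in [7]; we make no priority claim for this by-product. Let the last turn of $Y_k$ end at $e^{k+1}$ instead of $e^k$. The proof of Lemma 4.3(a) is unchanged. Traverse each curve once, with $q_k$ so large that $\sum_kD_k/q_k<\|p_0\|/3$. By nonexpansiveness, the orbit $x_{n+1}=R_{i_n}x_n$ starting at $e^1$ stays within $\|p_0\|/3$ of the sampled curves. So $\langle x_n,p_0\rangle$ does not converge. Thus an unrestricted product of three firmly nonexpansive mappings with a common fixed point need not converge weakly.

## 5. Conclusion

For anchoring weights of order $n^{-a}$, $0<a\le1$, and nondecreasing gap bounds, we have found exactly how rarely an index may be used in Algorithm 3.1 when $E_1$ is a Hilbert space or is finite-dimensional. In an infinite-dimensional Hilbert space, a third pair of operators lowers the admissible gaps from $o(n^a)$ to $O(n^{a/2})$, and no inertia satisfying (B3) prevents the failure beyond that bound.

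Over the whole class of spaces in (A1), gaps $o(n^{a/2})$ suffice, and for $N\ge3$ the expon ent $a/2$ cannot be raised. In infinite-dimensional non-Hilbert spaces we have not decided the endpoint $O(n^{a/2})$ or the exact condition for $N=2$.
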